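# Ideal formulations for conic quadratic optimization with constrained indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large an exact conic description must be for the closed convex hull of a diagonal conic quadratic inequality with a positive constant term, unbounded nonnegative continuous variables, and indicator variables restricted to a set $F$. If all vectors in $F$ have the same positive number of ones, then the minimum number of second-order cones is exactly $|F|$, whatever their dimensions and however many linear constraints are used. Enumerating the supports is thus optimal. Semidefinite formulations can be exponentially smaller. We give one of size $O(m^2)$ when $F$ is described by the paths of a series-parallel network with $m$ arcs, and one of size $m^{O(\log m)}$ for every acyclic network, which covers cardinality constraints. Using a recent lower bound for stable set polytopes, we show that some networks require size $m^{\Omega(\log m)}$.

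**Keywords** Conic quadratic optimization · Indicator variables · Cardinality constraints · Extended formulations · Semidefinite optimization

**Mathematics Subject Classification** 90C11 · 90C22 · 90C26 · 90C57

## 1 Introduction

Let $N=\{1,\dots,n\}$, $\sigma>0$, $c\in\mathbb R^N$ with $c>0$, and let $F\subseteq\{0,1\}^N$ be nonempty. Our subject is the set

$$X_\sigma(F)=\Big\{(x,y,t)\in F\times\mathbb R_+^N\times\mathbb R:\ \sqrt{\sigma^2+\sum_{i\in N}(c_iy_i)^2}\le t,\ \ y_i(1-x_i)=0,\ i\in N\Big\}.$$

We also consider its bounded and pure-binary versions,

$$Z_\sigma(F)=\{(x,y,t)\in X_\sigma(F):y\le x\},\qquad K_\sigma(F)=\Big\{(x,t)\in F\times \mathbb R:\sqrt{\sigma^2+\sum_{i\in N}c_i^2x_i}\le t\Big\}.$$

In mean-risk and chance-constrained models, the square root is the standard deviation of a sum of independent risks. The set $F$ may limit the number of assets held, select one option from each group, or require the chosen arcs to form a route.

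For $F=\{0,1\}^N$, Gómez [14] describes the closed convex hull of $X_\sigma(F)$ by one nested square-root inequality per permutation of $N$, each representable with second-order cones. He derives from them valid inequalities for $Z_\sigma(F)$ that strengthen linear inequalities of Atamtürk and Jeon [3]. His value-at-risk experiments include a cardinality constraint that the inequalities ignore, and they generally close less of the gap when it is tight. The hull of $K_\sigma(\{0,1\}^N)$ is given by polymatroid inequalities [4], which extend to other mixed-binary conic sets [2, 18]. Valid inequalities for $K_\sigma(F)$ under a cardinality constraint, and hulls in special cases, appear in [2, 27, 28]. We know of no description of the hull of $X_\sigma(F)$ under such a constraint other than the disjunctive one [9], which has a cone for each vector in $F$.

Without the square root, constraints on the indicators cost no additional cones. The $n$ perspective inequalities and a linear description of $\operatorname{conv}(F)$ are ideal for every $F$ [25]. For non-separable quadratics there are descriptions by one matrix inequality and a polyhedron [24], and by decision diagrams [10]. One might hope that a few second-order cones, together with enough linear inequalities, also suffice for $X_\sigma(F)$. We show that they do not.

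Lower bounds on formulations rest on factorizations of slack matrices [15, 26]. This method has shown that the cut polytope needs exponentially many semidefinite blocks of fixed order [12], and that certain convex sets have no formulation with small blocks at all [5, 11]. Our setting differs from both: a second-order cone formulation exists, and linear inequalities are not counted. Nor is optimization hard. It reduces to parametric linear optimization over $F$ (see Proposition 1), which has polynomially many breakpoints for a cardinality constraint and $m^{O(\log m)}$ for paths in a network with $m$ arcs [16, 21]. The resulting algorithms inspect a list of supports that depends on the objective, so they do not supply a formulation.

We prove three results.

1. If all vectors in $F$ have the same positive number of ones, then the minimum number of second-order cones in a formulation of the closed convex hull of $X_\sigma(F)$ is exactly $|F|$ (Theorem 1).
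2. If $F$ is represented by a series-parallel network with $m$ arcs, then this hull has an explicit semidefinite formulation of size $O(m^2)$. For an arbitrary acyclic network, size $m^{O(\log m)}$ suffices (Theorem 2 and Corollary 3).
3. Some acyclic networks require semidefinite formulations of size $m^{\Omega(\log m)}$ (Theorem 3). This result uses a theorem of Pelleriti and Pokutta [22].

Table 1 gives three instances. The second and third results also hold for $K_\sigma(F)$, the third for suitable $c$. For $Z_\sigma(F)$ we prove lower bounds only, for suitable $\sigma$ and $c$.

**Table 1** Formulations of the closed convex hull of $X_\sigma(F)$.

| Constraint on $x$ | Minimum number of second-order cones | Semidefinite size |
|---|---|---|
| One element from each part of a partition $N_1,\dots,N_g$ | $\prod_j\lvert N_j\rvert$ | $O(n^2)$ |
| Exactly $r\ge2$ elements | $\binom nr$ | $r^{O(\log r)}(n\log n)^2$ |
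| Path in a layered network with $m$ arcs | Number of paths | $m^{O(\log m)}$, and $m^{\Omega(\log m)}$ in the worst case |

Section 2 describes the valid inequalities for $X_\sigma(F)$. Sections 3, 4 and 5 prove the three results in order, and Section 6 concludes.

**Notation** We write $\operatorname{conv}(X)$ for the closed convex hull of $X$, $a'x$ for the inner product, and $g^+=\max\{g,0\}$, $g^-=\max\{-g,0\}$. A *formulation* of a convex set $C$ is a system of constraints, possibly with auxiliary variables, whose solution set projects exactly onto $C$. Linear equations and real coefficients are always allowed. A *second-order cone formulation* also has finitely many linear inequalities and finitely many constraints $\|\bar z\|_2\le z_0$, where $(z_0,\bar z)$ is an affine function of the variables. Only the latter count as cones. A *semidefinite formulation* has linear matrix inequalities, and its *size* is the sum of their orders, a linear inequality having order one. Affine sections and linear images inherit formulations of the same size.

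## 2 Study of the set $X_\sigma(F)$

Replacing $y_i$ by $c_iy_i/\sigma$ and $t$ by $t/\sigma$ reduces $X_\sigma(F)$ to the case $\sigma=c_i=1$. We denote the resulting set by $X(F)$.

### 2.1 Valid inequalities for $X(F)$

For $b\in\mathbb R_+^N$, let $A_b(x)=1-\sum_{i\in N}b_i^2x_i$. The following calculation is that of [14, Proposition 2].

**Proposition 1** *Let $b\ge0$ and $x\in F$. The infimum of $t-b'y$ over all $(y,t)$ with $(x,y,t)\in X(F)$ is $\sqrt{A_b(x)}$ if $A_b(x)\ge0$, and $-\infty$ otherwise. It is attained if $A_b(x)>0$. Hence, for an affine function $B$, the inequality*

$$b'y+B(x)\le t \tag{1}$$

*is valid for $X(F)$ if and only if $A_b(x)\ge0$ and $B(x)\le\sqrt{A_b(x)}$ for all $x\in F$.*

*Proof* Let $\hat b_i=b_ix_i$. If $A_b(x)\ge0$, then $(\sqrt{A_b(x)},\hat b)$ is a unit vector, so $\sqrt{A_b(x)}+b'y\le\|(1,y)\|_2\le t$. If $A_b(x)>0$, equality is possible at $y=\hat b/\sqrt{A_b(x)}$. If $A_b(x)\le0$, take $y=\lambda\hat b$ and $t=\|(1,y)\|_2$ with $\lambda\to\infty$. □

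If $(x,y,t)\in X(F)$ and $t^2=1+\|y\|_2^2$, then expanding the squares gives the following expression for the slack of (1):

$$2t\big(t-b'y-B(x)\big)=\sum_{i:\,x_i=1}(y_i-tb_i)^2+\big(1-tB(x)\big)^2+t^2\big(A_b(x)-B(x)^2\big). \tag{2}$$

### 2.2 The disjunctive formulation

**Proposition 2 (cf. Ceria and Soares [9])** *The set $\operatorname{conv}(X(F))$ has a second-order cone formulation with $|F|$ cones.*

*Proof* For $z\in F$, introduce $\mu_z\ge0$, $t_z$, and $y^z\ge0$ with $y^z_i=0$ whenever $z_i=0$. Impose

$$\sum_z\mu_z=1,\quad x=\sum_z\mu_zz,\quad y=\sum_zy^z,\quad t\ge\sum_zt_z,\quad \|(\mu_z,y^z)\|_2\le t_z\ \ (z\in F).$$

The projection is convex and contains $X(F)$. It is closed, since the auxiliary variables are bounded when $t$ is bounded. Solutions with $\mu>0$ are dense, and they project to convex combinations of points of $X(F)$. □

## 3 Second-order cone formulations

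In this section we show that Proposition 2 is optimal for a large class of sets $F$.

**Theorem 1 (Number of cones)** *Suppose that $\zeta\in\mathbb R^N$ has positive entries and $\zeta'x\le1$ for all $x\in F$. Let $F^==\{x\in F:\zeta'x=1\}$. Then every second-order cone formulation of $\operatorname{conv}(X_\sigma(F))$ has at least $|F^=|$ cones. If $F=F^=$, the minimum number of cones is exactly $|F|$.*

Taking $\zeta_i=1/r$ gives the main special case.

**Corollary 1** *Let $1\le r\le n$. Under the constraint $\sum_ix_i=r$, the minimum number of cones is $\binom nr$. Under the constraint $\sum_ix_i\le r$, it lies between $\binom nr$ and $\sum_{j\le r}\binom nj$.*

The proof passes to a limit in which the first sum in (2) disappears. We then show that, in what remains, every support needs a cone of its own.

### 3.1 Factorizations

Let $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_p$, where each factor is a half-line or a second-order cone. Each factor is self-dual and has $e=(1,0,\dots,0)$ in its interior. A matrix $M$, with possibly infinite index sets, *factors over* $\mathcal L$ if

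$$M(\alpha,\beta)=\sum_{k=1}^pP_k(\alpha)'Q_k(\beta),\qquad P_k(\alpha),Q_k(\beta)\in\mathcal L_k.$$

All terms of this sum are nonnegative. The next two lemmas are versions of the factorization theorem of [15, 26] and of the rescaling argument of [7].

**Lemma 1** *Suppose that the inequalities of a formulation of $C$ state that an affine map takes its value in $\mathcal L$. Then the matrix with entries $g(z)$, indexed by points $z\in C$ and affine functions $g$ nonnegative on $C$, factors over $\mathcal L\times\mathbb R_+$.*

*Proof* Replace each $\mathcal L_k$ by its smallest face containing all feasible values of the $k$th component of the map. The system now has a solution in the relative interior of every cone. By conic duality, each $g$ equals, on the solution set, a nonnegative constant plus the inner products of the components with dual multipliers. Fix one solution above each $z$. A proper face of $\mathcal L_k$ is a ray or the origin. Its contribution is a product of two nonnegative scalars, which we represent by multiples of $e$. □

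**Lemma 2** *If a uniformly bounded sequence of matrices factoring over $\mathcal L$ converges entrywise, then its limit factors over $\mathcal L$.*

*Proof* Let $\Gamma$ bound all entries. We claim that each term $P_k(\alpha)'Q_k(\beta)$ of each factorization can be rewritten so that the first coordinates of $P_k(\alpha)$ and $Q_k(\beta)$ are at most $1$ and $\Gamma$, respectively.

If all $P_k(\alpha)$ lie on one ray, or all $Q_k(\beta)$ do, the term is a product of two nonnegative scalar functions. Rescale them and use multiples of $e$.

Otherwise the convex hulls of both families meet the interior of $\mathcal L_k$. Since $P_k(\alpha)'Q_k(\beta)\le\Gamma$, the closed convex hull $H$ of the vectors $P_k(\alpha)$ is compact. Choose a point of $H$ maximizing $z_0^2-\|\bar z\|_2^2$. It is interior to $\mathcal L_k$, so a positive multiple of a Lorentz transformation maps it to $e$. Apply this map to the vectors $P_k$, and its inverse transpose to the vectors $Q_k$. This preserves the cone and the inner products, and multiplies the quadratic form by a constant. First-order optimality at $e$ now gives $z_0\le1$ on $H$, and $e\in H$ gives $e'Q_k(\beta)\le\Gamma$.

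The rewritten factorizations lie in a fixed product of compact sets. By Tychonoff's theorem they have a cluster point, which is a factorization of the limit. □

### 3.2 A limit of slack matrices

Define a matrix $M$ as follows. Its rows are the pairs $(x,\lambda)\in F^=\times[1,2]$. Its columns are the triples $(\prec,w_0,w)$, where $\prec$ is a linear order on $N$, $w_0\in[0,2]$ and $w\in[0,1]^N$. Its entries are

$$M\big((x,\lambda),(\prec,w_0,w)\big)=(\lambda-w_0-w'x)^2+2\sum_{i\prec j}w_iw_j(1-x_i)x_j. \tag{3}$$

We call a pair $i\prec j$ with $x_i=0$ and $x_j=1$ an *inversion* of $x$.

**Proposition 3** *If $\operatorname{conv}(X(F))$ has a formulation over $\mathcal L$, then $M$ factors over $\mathcal L\times\mathbb R_+$.*

*Proof* For each column, let

$$g_j=w_0^2\zeta_j+w_j\Big(2w_0+w_j+2\sum_{i\prec j}w_i\Big),\qquad j\in N.$$

These numbers are nonnegative and uniformly bounded. Since $x_j^2=x_j$ and $\zeta'x=1$ on $F^=$,

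$$g'x=(w_0+w'x)^2+2\sum_{i\prec j}w_iw_j(1-x_i)x_j,\qquad x\in F^=. \tag{4}$$

For small $\varepsilon>0$, associate with the column the inequality (1) given by

$$b_j=\sqrt{\zeta_j-\varepsilon^2g_j},\qquad B(x)=\varepsilon(w_0+w'x)-(1-\zeta'x).$$

Then $A_b(x)=1-\zeta'x+\varepsilon^2g'x\ge0$ on $F$. On $F^=$ we have $B(x)^2\le A_b(x)$ by (4). On the finite set $F\setminus F^=$ we have $B(x)<0$ for all columns once $\varepsilon$ is small. By Proposition 1, the inequality is valid.

Associate with the row $(x,\lambda)$ the point $(x,y,t)$ given by

$$t=\frac1{\varepsilon\lambda},\qquad y_j=x_j\sqrt{\zeta_j(t^2-1)}.$$

It lies in $X(F)$ and satisfies $t^2=1+\|y\|_2^2$. Let $M_\varepsilon$ be the matrix of slacks of these inequalities at these points, with each row multiplied by $2t\lambda^2$. It factors over $\mathcal L\times\mathbb R_+$ by Lemma 1. By (2) and (4), the entries of $M_\varepsilon-M$ are

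$$\frac1{\varepsilon^2}\sum_{j:\,x_j=1}\Big(\sqrt{\zeta_j-\varepsilon^2\lambda^2\zeta_j}-\sqrt{\zeta_j-\varepsilon^2g_j}\Big)^2.$$

Since $\zeta_j>0$, both square roots equal $\sqrt{\zeta_j}+O(\varepsilon^2)$. Thus $M_\varepsilon-M=O(\varepsilon^2)$ uniformly, and Lemma 2 applies. □

### 3.3 One cone for each support

**Proposition 4** *If $M$ factors over $\mathcal L_1\times\dots\times\mathcal L_p$, then at least $|F^=|$ of the factors are not half-lines.*

*Proof* Define the *state* of a vector in $\mathcal L_k$ to be "zero", "interior", or the boundary ray on which it lies. A function on an uncountable set is constant or injective on some uncountable subset. Applying this finitely many times, we find an uncountable $\Lambda\subseteq[1,2]$ such that, for every $x\in F^=$ and every $k$, the state of $P_k(x,\lambda)$ is a constant or an injective function of $\lambda\in\Lambda$.

In the injective case, say that $x$ *moves* $k$. The factor $\mathcal L_k$ is then not a half-line. After deleting finitely many points of $\Lambda$, all states in the injective case are boundary rays. It suffices to prove that each $x\in F^=$ moves an index that no other vector of $F^=$ moves.

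Fix $x$. Only countably many points of $\Lambda$ are isolated from one side, so some $\lambda_0\in\Lambda$ is a limit of points of $\Lambda$ from both sides. Choose $\lambda_*\in\Lambda\setminus\{\lambda_0\}$ and let $\eta=(\lambda_*-\lambda_0)^2/p$. We construct a single column of $M$.

*The order.* Let $\prec$ list the indices with $x_i=1$ in increasing order, followed by those with $x_i=0$ in decreasing order. Then $x$ has no inversions. For $l\in N$, let $F_l$ be the set of $z\in F^=$ whose first coordinate differing from $x$ is the $l$th. Within $\{1,\dots,l\}$, the index $l$ follows all $i<l$ with $x_i=1$ and precedes all $i<l$ with $x_i=0$. Therefore every inversion of a vector $z\in F_l$ involves an index greater than $l$.

*The weights.* We choose $w_1,\dots,w_n\in(0,1/n]$ and $\Gamma_1,\dots,\Gamma_n>0$ in turn. At step $l$, choose $w_l$ so that

1. $3n\Gamma_iw_l<\eta$ for all $i<l$;
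2. $\lambda_l:=\lambda_0+(1-2x_l)w_l$ belongs to $\Lambda$;
3. if $z\in F_l$ and both $x$ and $z$ move $k$, then $P_k(x,\lambda_0)$ and $P_k(z,\lambda_l)$ lie on different rays.

Arbitrarily small values satisfy the second condition, and by injectivity the third excludes only finitely many of them. So the choice is possible. The sum of nonzero vectors on two different rays of a second-order cone is interior. We can therefore choose $\Gamma_l$ so that

$$\Gamma_l\big(P_k(x,\lambda_0)+P_k(z,\lambda_l)\big)-P_k(x,\lambda_*)\in\mathcal L_k \tag{5}$$

for all pairs $(z,k)$ in the third condition. Finally, set $w_0=\lambda_0-w'x\in[0,2]$.

*The entries.* We suppress the column $(\prec,w_0,w)$ from the notation. By (3),

$$M(x,\lambda_0)=0,\qquad M(x,\lambda_*)=p\eta.$$

Let $W_l=\sum_{i>l}w_i$. For $z\in F_l$ we have $|\lambda_l-w_0-w'z|\le W_l\le1$, and the inversions of $z$ contribute at most $2W_l$ to (3). Hence, by the first condition,

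$$M(z,\lambda_l)\le3W_l<\eta/\Gamma_l. \tag{6}$$

Since $M(x,\lambda_0)=0$, we have $P_k(x,\lambda_0)'Q_k=0$ for all $k$. If $x$ does not move $k$, then $P_k(x,\lambda_*)$ has the same state as $P_k(x,\lambda_0)$, so $P_k(x,\lambda_*)'Q_k=0$ as well. (In the interior case, $Q_k=0$.) Consequently $x$ moves some $k$ with $P_k(x,\lambda_*)'Q_k\ge\eta$.

If another vector $z\in F_l$ also moved this $k$, then (5) and (6) would give

$$\eta\le P_k(x,\lambda_*)'Q_k\le\Gamma_lP_k(z,\lambda_l)'Q_k\le\Gamma_lM(z,\lambda_l)<\eta,$$

a contradiction. □

*Proof (Proof of Theorem 1)* Propositions 3 and 4 give the lower bound, and Proposition 2 gives the upper bound. □

### 3.4 The bounded case

A weaker statement holds with upper bounds on $y$. Define the *total size* of a second-order cone formulation as the number of its linear inequalities plus the sum of the dimensions of its cones.

**Corollary 2** *Fix $c$, and let $F$ and $F^=$ be as in Theorem 1. For all sufficiently small $\sigma>0$, every second-order cone formulation of $\operatorname{conv}(Z_\sigma(F))$ has total size at least $|F^=|$.*

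*Proof* Otherwise, since only finitely many products $\mathcal L$ have smaller total size, one of them gives formulations along a sequence $\sigma\to0$. After scaling, $Z_\sigma(F)$ consists of the points of $X(F)$ with $y_i\le c_i/\sigma$. For fixed $\varepsilon$, the points used in Proposition 3 satisfy $y_i\le1/\varepsilon$, so they lie in this set for small $\sigma$. The inequalities used there remain valid. Thus every $M_\varepsilon$, and hence $M$, factors over $\mathcal L\times\mathbb R_+$. This contradicts Proposition 4. □

## 4 Semidefinite formulations

A *network* is an acyclic directed graph with a source and a sink, in which every arc lies on a source–sink path. Parallel arcs are allowed, and "path" means source–sink path. Some arcs carry a label in $N$. Every label occurs, and no label occurs twice on a path. The network *represents* the set $F$ of incidence vectors of the label sets of its paths. It is *series-parallel* if it is built from single arcs by series and parallel compositions.

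Let $E$ be the arc set and $m=|E|\ge n$. We identify paths with their incidence vectors in $\{0,1\}^E$. They generate the cone $\mathcal C$ of nonnegative flows, which is described by $m$ inequalities and the conservation equations. Let $o$ be the incidence vector of the arcs leaving the source, so that $o'u$ is the value of a flow $u$. Let $(Lu)_i$ be the total flow on the arcs labeled $i$.

### 4.1 The formulation

Introduce $u\in\mathbb R^E$, a symmetric matrix $U\in\mathbb R^{E\times E}$, $\tau\in\mathbb R$ and $s\in\mathbb R^N$. Consider the system

$$u\in\mathcal C,\qquad o'u=1,\qquad x=Lu, \tag{7a}$$

$$\text{every column of }U\text{ lies in }\mathcal C,\qquad \begin{pmatrix}\tau&u'\\u&U\end{pmatrix}\succeq0, \tag{7b}$$

$$y_i\ge0,\qquad\begin{pmatrix}s_i&y_i\\y_i&(LUo)_i\end{pmatrix}\succeq0,\qquad i\in N, \tag{7c}$$

$$\sigma^2\tau+\sum_{i\in N}c_i^2s_i\le o'Uo\le t. \tag{7d}$$

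The variables $\tau$, $s_i$ and $U$ stand for $1/t$, $y_i^2/t$ and $tuu'$. Thus (7b) is a first-level product relaxation in the sense of [19, 23], with the products weighted by $t$.

**Theorem 2 (Convex hull for series-parallel networks)** *If $F$ is represented by a series-parallel network with $m$ arcs, then (7) is a formulation of $\operatorname{conv}(X_\sigma(F))$. Its size is $O(m^2)$.*

*Example 1* Partition $N$ into groups of three, and require exactly one element from each group. The network is a series of bundles of three parallel arcs, and $u=x$. A vector lies in $\mathcal C$ if it is nonnegative and has the same sum over every group. System (7) has one matrix inequality of order $n+1$, $n$ of order two, and $O(n^2)$ linear constraints. By Theorem 1, a second-order cone formulation of the same set needs $3^{n/3}$ cones. □

### 4.2 Distributing a convex function over the arcs

All functions of $\lambda$ in this subsection are piecewise linear on $[0,1]$, with finitely many pieces. The first lemma is a form of the classical description of the one-dimensional convex order by mean-preserving spreads (cf. [6]).

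**Lemma 3** *If $f_1,f_2,h$ are convex and $f_1+f_2\le h$, then $h=h_1+h_2$ for some convex functions $h_1\ge f_1$ and $h_2\ge f_2$.*

*Proof* Let $f=f_1+f_2$. The function $h$ is obtained from $f$ by taking successive maxima with affine functions. It therefore suffices to treat $h=\max\{f,\ell\}$, with $\ell$ affine and $\ell>f$ somewhere. Let $[\alpha,\beta]$ be the closure of $\{\ell>f\}$. Let $\ell_1$ be the affine function agreeing with $f_1$ at $\alpha$ and $\beta$, and let $\ell_2=\ell-\ell_1$.

Each $\ell_i-f_i$ is concave, is nonnegative at $\alpha$ and $\beta$, and vanishes at whichever of these points lie in $(0,1)$. Hence it is nonnegative on $[\alpha,\beta]$ and nonpositive elsewhere. The functions $h_i=\max\{f_i,\ell_i\}$ thus sum to $\ell$ on $[\alpha,\beta]$ and to $f$ elsewhere. □

**Lemma 4** *Give each arc $e$ of a series-parallel network an affine function $\ell_e$. Let $h$ be convex, with $\sum_eu_e\ell_e\le h$ for every path $u$. Then there are convex functions $h_e\ge\ell_e$ such that $\sum_eu_eh_e=h$ for every path $u$.*

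*Proof* We use induction. For a single arc, take $h_e=h$. For a parallel composition, use $h$ in both parts. For a series composition, let $f_i$ be the maximum of the path sums in part $i$. Then $f_1+f_2\le h$, and we use in part $i$ the function $h_i$ of Lemma 3. □

We can now turn the condition of Proposition 1 into a quadratic identity.

**Proposition 5** *In a series-parallel network, let $A,B\in\mathbb R^E$ satisfy $A'u\ge0$ and $B'u\le\sqrt{A'u}$ for every path $u$. Then there are $\tilde B\in\mathbb R^E$ and an entrywise nonnegative matrix $W$ such that $B'u\le\tilde B'u$ for all $u\in\mathcal C$, and*

$$(A'u)(o'u)-(\tilde B'u)^2=u'Wu\qquad\text{for all }u\in\operatorname{span}(\mathcal C). \tag{8}$$

*Proof* Let $0=\theta_0<\theta_1<\dots<\theta_J$ list zero and the values of $\sqrt{A'u}$ on paths. For $j\ge1$, put $\delta_j=\theta_j-\theta_{j-1}$ and

$$g_j(\lambda)=\lambda\delta_j-(1-\lambda)(\theta_j^2-\theta_{j-1}^2).$$

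These functions are increasing and have distinct roots $\lambda_j\in(0,1)$. Define

$$h=\sum_jg_j^+,\qquad \ell_e(\lambda)=\lambda B_e-(1-\lambda)A_e.$$

For a path with $\sqrt{A'u}=\theta_i$,

$$\sum_eu_e\ell_e(\lambda)\le\lambda\theta_i-(1-\lambda)\theta_i^2=\sum_{j\le i}g_j(\lambda)\le h(\lambda).$$

Let $h_e$ be given by Lemma 4. These convex functions sum to $h$ along every path, so their breakpoints are among the $\lambda_j$.

The function $h_e-\ell_e$ is convex and nonnegative, and it has a minimizer in $\{0,1,\lambda_1,\dots,\lambda_J\}$. It is the sum of its minimum value, a nonincreasing convex function vanishing to the right of this minimizer, and a nondecreasing convex function vanishing to its left. Consequently

$$h_e-\ell_e=\alpha_e\lambda+\beta_e(1-\lambda)+\sum_j\big(p_{je}\,g_j^-+q_{je}\,g_j^+\big) \tag{9}$$

for some vectors $\alpha,\beta,p_j,q_j\in\mathbb R^E_+$.

Sum (9) along a path $u$. Comparing the jumps in slope at $\lambda_j$ gives

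$$p_j'u+q_j'u=o'u. \tag{10}$$

Since $o'u=1$ and $g_j^+-g_j^-=g_j$, the summed identity becomes

$$\lambda B'u-(1-\lambda)A'u=\sum_j(p_j'u)\,g_j(\lambda)-\lambda\,\alpha'u-(1-\lambda)\,\beta'u.$$

Let $\tilde B=\sum_j\delta_jp_j$. Setting $\lambda=1$ and $\lambda=0$, we obtain

$$B'u=\tilde B'u-\alpha'u,\qquad A'u=\beta'u+\sum_j(\theta_j^2-\theta_{j-1}^2)\,p_j'u. \tag{11}$$

Equations (10) and (11) are linear in $u$, so they hold on $\operatorname{span}(\mathcal C)$. In particular, $B'u\le\tilde B'u$ on $\mathcal C$. Finally, $\theta_j^2-\theta_{j-1}^2=\delta_j^2+2\sum_{i<j}\delta_i\delta_j$. Together with (10) and (11), this yields

$$(A'u)(o'u)-(\tilde B'u)^2=(\beta'u)(o'u)+\sum_j\delta_j^2(p_j'u)(q_j'u)+2\sum_{i<j}\delta_i\delta_j(p_j'u)(q_i'u).$$

The right-hand side is a quadratic form with nonnegative coefficients. □

*Remark 1* The number $J$ may be exponential, but it affects only the entries of $W$. The formulation does not depend on it. □

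### 4.3 Convex hull of $X_\sigma(F)$

*Proof (Proof of Theorem 2)* The scaling of Section 2 extends to (7) by replacing $U$, $\tau$ and $s_i$ with $U/\sigma$, $\sigma\tau$ and $c_i^2s_i/\sigma$. So we may assume $\sigma=c_i=1$. Let $Y$ be the projection of (7).

Given $(x,y,t)\in X(F)$, choose a path $u$ with $Lu=x$ and let $t_0=\|(1,y)\|_2$. Then $\tau=1/t_0$, $s_i=y_i^2/t_0$ and $U=t_0uu'$ satisfy (7). Hence $X(F)\subseteq Y$. No entry of a flow exceeds its value. Applying this to the columns of $U$ and to $Uo\in\mathcal C$ shows that every solution has $0\le U_{ef}\le o'Uo\le t$. All auxiliary variables are therefore bounded when $t$ is, and $Y$ is closed. As $Y$ is convex, $\operatorname{conv}(X(F))\subseteq Y$.

Conversely, we show that every linear inequality valid for $X(F)$ is valid for $Y$. Write it as $b'y+B(x)\le\omega t$, where necessarily $\omega\ge0$. It remains valid when $\omega$ is increased, so by taking limits and scaling it suffices to treat $\omega=1$. Setting a coordinate of $y$ to zero preserves membership in $X(F)$. We may therefore replace negative entries of $b$ by zero, which only strengthens the inequality on $Y$.

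We now have a valid inequality (1) with $b\ge0$. Define $A,\hat B\in\mathbb R^E$ by

$$A'u=o'u-\sum_ib_i^2(Lu)_i,\qquad \hat B'u=B(Lu)-B(0)+B(0)\,o'u.$$

By Proposition 1, they satisfy the hypothesis of Proposition 5. Let $\tilde B$ and $W$ be as given there.

Take any solution of (7). The matrix $U$ is positive semidefinite with range in $\operatorname{span}(\mathcal C)$, so it is a sum of matrices $vv'$ with $v\in\operatorname{span}(\mathcal C)$. Summing (8) over these vectors gives

$$A'Uo-\tilde B'U\tilde B=\sum_{e,f}W_{ef}U_{ef}\ge0.$$

Using the matrix inequality in (7b), we get

$$2B(x)=2\hat B'u\le2\tilde B'u\le\tau+\tilde B'U\tilde B\le\tau+A'Uo. \tag{12}$$

By (7c), $2b_iy_i\le s_i+b_i^2(LUo)_i$. Adding these inequalities to (12) and using (7d),

$$2\big(b'y+B(x)\big)\le\tau+\sum_is_i+o'Uo\le2t. \qquad\square$$

*Remark 2 (The pure-binary case)* For the same networks, $\operatorname{conv}(K_\sigma(F))$ is described by (7a), (7b) with $\tau=t$, and $A'Uo\le t$, where now $A'u=\sigma^2o'u+\sum_ic_i^2(Lu)_i$. Indeed, points of $K_\sigma(F)$ lift by $U=uu'/t$, and their convex hull is a polyhedron, hence closed. For any valid inequality $B(x)\le t$, the chain (12) gives $2B(x)\le t+A'Uo\le2t$. □

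### 4.4 General networks and cardinality constraints

The halving argument of Gusfield [16] turns any network into a series-parallel one.

**Corollary 3** *If $F$ is represented by a network with $m\ge2$ arcs, then $\operatorname{conv}(X_\sigma(F))$ and $\operatorname{conv}(K_\sigma(F))$ have semidefinite formulations of size $m^{O(\log m)}$.*

*Proof* For nodes $a,b$, we build a series-parallel network $H_k(a,b)$ whose paths have the same label sets as the walks from $a$ to $b$ with at most $2^k$ arcs. It is left undefined if there is no such walk.

Let $H_0(a,a)$ be one unlabeled arc. For $a\ne b$, let $H_0(a,b)$ consist of the arcs from $a$ to $b$. Let $H_{k+1}(a,b)$ be the parallel composition, over all nodes $z$ for which both parts are defined, of $H_k(a,z)$ in series with $H_k(z,b)$.

There are at most $m+1$ nodes, so $H_k(a,b)$ has at most $m(2m+2)^k$ arcs. Apply Theorem 2 and Remark 2 with $a$ the source, $b$ the sink and $k=\lceil\log_2m\rceil$. □

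For a cardinality constraint, color coding [1], used for extended formulations in [17], confines the superpolynomial factor to $r$.

**Corollary 4** *Let $2\le r\le n$, and let $F$ be defined by $\sum_ix_i\le r$ or by $\sum_ix_i=r$. Then $\operatorname{conv}(X_\sigma(F))$ has a semidefinite formulation of size $r^{O(\log r)}(n\log n)^2$.*

*Proof* A random map $N\to\{1,\dots,r^2\}$ fails to be injective on a given $r$-set with probability less than $1/2$. Hence there is a family of at most $\lceil r\log_2n\rceil$ maps such that every $r$-set is mapped injectively by one of them. Discard maps with fewer than $r$ nonempty fibers.

For each remaining map, the selection of at most $r$, or exactly $r$, nonempty fibers is represented by a network with $O(r^3)$ arcs. Its nodes record how many fibers have been inspected and how many selected. Unfold it as in Corollary 3, and replace each arc labeled by a fiber with parallel arcs labeled by the elements of that fiber.

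The parallel composition of these networks represents $F$ and has $r^{O(\log r)}n\log n$ arcs. Apply Theorem 2. □

## 5 A lower bound for general networks

We now show that the exponent in Corollary 3 has the right order.

**Theorem 3** *There are a constant $\kappa>0$ and networks with arbitrarily large numbers $m$ of arcs, each arc having its own label, such that every semidefinite formulation of $\operatorname{conv}(X_\sigma(F))$ has size at least $m^{\kappa\log m}$. For suitable $c$, the same holds for $\operatorname{conv}(K_\sigma(F))$ and $\operatorname{conv}(Z_\sigma(F))$.*

We use the following result from a recent preprint.

**Proposition 6 (Pelleriti and Pokutta [22, Main Theorem 4])** *There is $\kappa_0>0$ such that, for every sufficiently large $\nu$, some graph on $\nu$ vertices has a stable set polytope with no semidefinite formulation of size less than $\exp(\kappa_0\nu)$.*

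Our network reads $k$ digits many times while remembering little. A quadratic inequality then singles out the paths on which all readings of each digit agree. The use of a shifted register to create products of digits is adapted from the lower bounds for parametric shortest paths [8, 13, 20]. Those constructions place many paths in convex position, whereas we need them to lie exactly on a parabola.

### 5.1 The network

Let $k\ge2$ and $q=2^k$. Write each *position* $p\in\{1,\dots,q-1\}$ as $2^{j-1}$ times an odd number, and call $j$ its *level*. Let $I_j$ be the set of positions of level $j$. Set $\epsilon_p=1$ if the odd number is $1$ modulo $4$, and $\epsilon_p=-1$ otherwise.

For a sequence $\delta\in\{1,\dots,q\}^{q-1}$, define $R_0=D_0=0$ and

$$R_p=\sum_{l\le p}\epsilon_l\delta_l,\qquad D_p=\delta_{2^{\lfloor\log_2p\rfloor}}.$$

The nodes of the network are all triples $(p,R_p,D_p)$ that occur, together with a sink. Arcs join consecutive triples of a sequence, and join the last layer to the sink. A triple is determined by its predecessor and $\delta_p$, so paths correspond bijectively to sequences. Each arc has its own label, and $F$ is the set of paths.

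Every path has $q$ arcs. Each layer has at most $2q^3$ nodes, each of out-degree at most $q$. Thus $q\le m\le2q^5$. The arc used at position $p$ determines $\delta_p$, $R_{p-1}$, $R_p$ and $D_p$, so any function of these four numbers is a linear function of the path.

Call level $j$ *consistent* if $\delta$ is constant on $I_j$. Call a path consistent if all its levels are.

**Proposition 7** *There are $A\in\mathbb R^E$ and $B\in\mathbb R_+^E$ such that $A'x\ge(B'x)^2>0$ for every path $x$, with $A'x=(B'x)^2$ exactly for the consistent paths.*

*Proof* Let $i<j$, $p\in I_j$ and $h=2^{i-1}$. Both $p-h$ and $p+h$ are positions of level $i$. Define

$$T_{p,i}=\epsilon_p\big(\delta_{p+h}R_{p+h-1}-\delta_{p-h}R_{p-h}\big),$$

which is a linear function of the path.

Let $0<l<h$, and write $l=2^al_0$ with $l_0$ odd. Then $a\le i-2$, so $p/2^a$ is divisible by four. It follows that $p-l$ and $p+l$ have the same level $a+1<i$ and opposite signs. Suppose that levels $1,\dots,i$ are consistent, with value $d_i$ on level $i$. Then the terms for $p-l$ and $p+l$ cancel, and

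$$T_{p,i}=\epsilon_pd_i\sum_{|l|<h}\epsilon_{p+l}\delta_{p+l}=d_i\delta_p. \tag{13}$$

Write $\operatorname{avg}_j$ for the average over $p\in I_j$, and let $\bar\delta_j=\operatorname{avg}_j\delta_p$. For $\rho>0$, choose the arc coefficients so that

$$B'x=\sum_j\rho^j\bar\delta_j,\qquad A'x=\sum_j\rho^{2j}\operatorname{avg}_j\delta_p^2+2\sum_{i<j}\rho^{i+j}\operatorname{avg}_jT_{p,i}.$$

Then

$$A'x-(B'x)^2=\sum_j\rho^{2j}\operatorname{avg}_j(\delta_p-\bar\delta_j)^2+2\sum_{i<j}\rho^{i+j}\big(\operatorname{avg}_jT_{p,i}-\bar\delta_i\bar\delta_j\big).$$

For a consistent path, every term vanishes by (13). Otherwise, let $i_*$ be the first inconsistent level. The terms of the first sum with $j<i_*$ vanish, and by (13) so do the terms of the second sum with $i<i_*$. The lowest remaining power of $\rho$ is $\rho^{2i_*}$, and its coefficient is positive. Since there are finitely many paths, any sufficiently small $\rho$ works for all of them. □

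### 5.2 Reduction from stable sets

*Proof (Proof of Theorem 3)* Let $C$ be the convex hull of the consistent paths. We first obtain $C$ from each of the three hulls by linear images and affine sections.

For $X(F)$, choose $\varepsilon>0$ so small that all $b_e=\sqrt{1/q-\varepsilon^2A_e}$ are real. As every path has $q$ arcs, $A_b(x)=\varepsilon^2A'x>0$ on $F$. By Proposition 1, the map $(x,y,t)\mapsto(x,t-b'y)$ sends $X(F)$ onto

$$\{(x,z):x\in F,\ z\ge\varepsilon\sqrt{A'x}\}.$$

The convex hull of this set is a polyhedron, hence closed, so it is also the image of $\operatorname{conv}(X(F))$. By Proposition 7, the inequality $z\ge\varepsilon B'x$ is valid for it, and the corresponding face projects onto $C$.

For $K_\sigma(F)$, take $\gamma>0$ so large that all $c_e^2=A_e+2\gamma B_e+(\gamma^2-\sigma^2)/q$ are positive. On paths,

$$\sigma^2+\sum_ec_e^2x_e-(\gamma+B'x)^2=A'x-(B'x)^2.$$

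Hence $t\ge\gamma+B'x$ defines a face of $\operatorname{conv}(K_\sigma(F))$ that projects onto $C$. In turn, $\operatorname{conv}(K_\sigma(F))$ is the projection of the face $y=x$ of $\operatorname{conv}(Z_\sigma(F))$.

Now take a graph on $k^2$ vertices from Proposition 6, and divide its vertices into $k$ groups of $k$. Identify the $q$ values of the $j$th digit $d_j$ with the subsets of group $j$. Consistent paths then correspond to all vertex subsets.

On a consistent path, the arc at position $2^{j-1}$ determines $d_j$. For $i<j$, the arc at position $p=2^{j-1}+2^{i-1}$ determines both $D_p=d_j$ and $\delta_p=d_i$. Set $x_e=0$ for each arc at one of these positions whose digits select both ends of an edge of the graph. This gives a face of $C$ whose vertices correspond exactly to the stable sets. Reading the digits at positions $2^{j-1}$ maps this face linearly onto the stable set polytope.

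Every formulation of each of the three hulls therefore has size at least $\exp(\kappa_0k^2)$. Since $m\le2^{5k+1}$, the theorem follows. □

## 6 Conclusions

For $\sigma>0$ and unbounded continuous variables, one cardinality equation makes enumeration of the supports optimal in the number of second-order cones. Semidefinite constraints avoid the enumeration. They give ideal formulations of quadratic size for series-parallel networks, and of size $m^{\Theta(\log m)}$ in the worst case over acyclic networks.

Two questions remain open here. We do not know whether the cardinality-constrained hull has a semidefinite formulation of size polynomial in both $n$ and $r$. We also have no counterpart of Theorem 2 for the bounded set $Z_\sigma(F)$. Our lower bounds concern exact formulations only, and we have not tested (7) computationally.
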